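# Sparse Estimation with Partially IID Data: An $s^{3/2}$ Threshold for Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $s$-sparse generalized linear model from $n$ sequentially collected samples. An unmarked subset of $m$ samples is iid, and the others have arbitrary covariates but correctly specified rewards. Wang, Wei and Yao (2018) bound the error of their 2-step weighted Lasso procedure in this setting by a multiple of $\sqrt n/m$. We determine, up to logarithms of the dimension, how far this factor can be improved. For their procedure it cannot be improved: the $\ell_2$ error can be of order $\sqrt{sn}/m$, while exhaustive search attains $\sqrt{s/m}$. We give a polynomial-time screening rule that reduces the error to $\sqrt{s\min\{n,\,m+s^2\}}/m$. We then prove a matching lower bound for statistical query algorithms and low-degree polynomial tests. With respect to these two models of computation, efficient learning under heavy dilution requires about $s^{3/2}$ iid samples, although about $s$ suffice statistically.

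## 1. Introduction

The records of a personalized service mix two kinds of samples. Some come from users who are representative of a broad population. The rest come from users selected by a targeting rule, which may change over time and favor a narrow range of covariates. A search engine, for instance, may show an ad to a small random share of its traffic and to a much larger targeted share. Every recorded response is valid, but only the random share is sure to be informative in all directions. An analyst who cannot tell the two apart must learn from the whole log.

Wang et al. (2018) meet this problem in the analysis of their G-MCP-Bandit algorithm. Their Proposition 3 considers $n$ samples with $d$ covariates, of which $m$ are iid. The first step of their 2-step weighted Lasso (2sWL) procedure has $\ell_1$ error $O(s\sqrt{n\log d}/m)$. Under a minimum signal condition, the second step has $\ell_2$ error $O(s\sqrt n/m)$. Both bounds worsen when valid non-iid samples are added, and neither gives consistency unless $m\gg\sqrt n$. We call this effect *dilution*.

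In this paper, we ask whether the cost of dilution comes from the analysis, from the estimator, or from the problem. The table gives the answer for the Gaussian linear model with $\|\beta^{true}\|_2\le1$. It omits logarithms of $d$, and errors are capped at 1.

| Estimators | Worst-case $\ell_2$ error | Consistency, when $n\ge s^2$ |
|---|---|---|
| Lasso or 2sWL on the whole sample | $\sqrt{sn}/m$ | $m\gg\sqrt{sn}$ |
| Efficient estimators | $\sqrt{s\min\{n,\,m+s^2\}}/m$ | $m\gg s^{3/2}$ |
| All estimators | $\sqrt{s/m}$ | $m\gg s$ |

The middle row is our main result. For the upper bound (Theorem 1), we screen the samples in one pass without looking at the rewards, and run 2sWL on those that remain. The guarantee holds under the generalized linear model, allows adaptive sampling, and needs no minimum signal condition. It does not deteriorate at all once $n$ exceeds $m+O(s^2\log d)$.

For the lower bound (Theorem 2), we construct a distribution on which statistical query algorithms and low-degree tests cannot do better. The theorem is unconditional for these two classes. For arbitrary polynomial-time algorithms it is evidence rather than proof. The same distribution establishes the first row (Theorem 3): the weighted Lasso misses every significant covariate, even after many reweighting steps. The last row serves as a benchmark and follows from standard tools.

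## 2. Literature Review

This research is related to the high-dimensional bandit literature. Bastani and Bayati (2020) and Wang et al. (2018) obtain a restricted eigenvalue from an iid subsample and pay for its share of the whole sample. Later work improves the regret or weakens the assumptions (Li et al. 2021, Lee et al. 2025, Liu and Song 2025). Estimation from adaptive data in fixed dimension is studied by Lai and Wei (1982), Deshpande et al. (2018) and Khamaru et al. (2021). These papers do not determine the cost of a small, unmarked iid share in a sparse model.

Our research is also connected to semi-random models, in which an adversary adds valid observations (e.g., Cheng and Ge 2018). The closest work is Kelner et al. (2023), who recover a sparse vector in nearly linear time when a hidden subset of rows is well conditioned. Their adversary may inspect all rows in advance, and their noise is arbitrary. Accordingly, their error bound is at least of the order of the noise in one response and does not vanish as $m$ grows. For fixed designs, Juditsky and Nemirovski (2011) give guarantees under verifiable conditions, which in high dimensions require about $s^2$ rows. We obtain vanishing error from about $s^{3/2}$ hidden samples, for every $n$.

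On the negative side, Zhang et al. (2014, 2017) and Pathak and Ma (2024) show that poor conditioning can hurt efficient estimators, separable penalties, and the Lasso. Kelner et al. (2024) and Buhai et al. (2024) give evidence for an $s^2$ barrier in regression with correlated Gaussian covariates, using negatively spiked sparse PCA (see also Brennan and Bresler 2020). We take the negative spike from them and hide a well-conditioned sample inside it. The calculation follows the hidden-direction method of Diakonikolas et al. (2017, 2019). To our knowledge, the resulting rate and the exponent $3/2$ are new.

## 3. Model Settings

Samples $(x_t,r_t)\in\mathbb R^d\times\mathbb R$ arrive for $t=1,\dots,n$. Given the past and $x_t$, the reward has density $g(\cdot\,|\,x_t^T\beta^{true})$. We write $f=-\log g$, and primes denote derivatives in the second argument. The support $\mathcal S$ of $\beta^{true}$ has at most $s$ elements, and $\|\beta^{true}\|_1\le b$, where $b=\infty$ is allowed. We assume $d\ge\max\{3,2s\}$. The letters $C$ and $c$ denote positive absolute constants, and matrix norms are entrywise.

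**B.1** (Partially iid samples) Before $x_t$ is drawn, it is decided whether $t$ belongs to a set $\mathcal A$. If it does, $x_t$ is drawn from a distribution $\mathcal P$ independently of the past. Otherwise $x_t$ is arbitrary and may depend on the past and on $\beta^{true}$. The estimator knows neither $\mathcal A$ nor $\mathcal P$.

In Wang et al. (2018), the useful iid samples of an arm come from a region in which that arm is optimal by a margin. The region depends on unknown parameters, so these samples are unmarked. Drawing the indicator of the region before the covariate puts them in the form B.1. We say that a statement holds *with confidence* $1-\alpha$ if the probability that $|\mathcal A|\ge m$ and the statement fails is at most $\alpha$.

**B.2** (Anti-concentration) Let $\bar x=x\,\mathbb 1\{\|x\|_\infty\le x_{\max}\}$. There is $\kappa>0$ such that $\mathcal P\{(\bar x^Tu)^2<\kappa\}\le1/8$ for every unit vector $u$.

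A condition of this type appears in Li et al. (2021). It holds for $N(0,I_d)$ with $\kappa=1/200$ and $x_{\max}^2=2\log(32d)$. It is stronger than the restricted eigenvalue condition of Wang et al. (2018), and §5.4 shows what is lost under that condition alone.

**B.3** (Density function) Given everything that precedes $r_t$, the score $f'(r_t|x_t^T\beta^{true})$ is centered and $\sigma$-sub-Gaussian. Moreover, $f''(r|z)\ge\sigma_1>0$ whenever $|z|\le x_{\max}b$.

The Gaussian linear model satisfies B.3 with $b=\infty$. The logistic model satisfies it with $\sigma_1$ depending on $x_{\max}b$.

## 4. Screened 2sWL Procedure

The penalty level of the Lasso must exceed the noise in the score, and every sample adds to that noise. We therefore discard most samples while preserving a restricted eigenvalue of order $m$.

### 4.1. Sample Screening

Let $q=2\log d$ and $p=q/(q-1)$, and set
$$\eta=\frac{60x_{\max}^4\log d}{\kappa},\qquad W=m+\Big\lceil\frac{2\eta(72s)^2}{\kappa}\Big\rceil,\qquad n_*=\min\{n,W\}.$$
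Let $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q=1\}$. For a positive semidefinite matrix $G$, define
$$\Phi(G)=\min_{Q\in\mathcal Q}\Big\{\langle Q,G\rangle+\frac\eta2\|Q\|_p^2\Big\},\tag{1}$$
and denote the minimizer by $Q(G)$. It represents the nearly sparse directions that $G$ covers least. Problem (1) combines the semidefinite relaxation of d'Aspremont et al. (2007) with the $p$-norm potential of online learning (Gentile 2003).

> **Sample Screening**
>
> **Initialize** $\mathcal T=\emptyset$ and $G=0$.
>
> **For** $t=1,\dots,n$:
>
> 1. Compute $Q_t\in\mathcal Q$ with $\|Q_t-Q(G)\|_1\le\kappa/(8x_{\max}^2)$.
> 2. **If** $\bar x_t^TQ_t\bar x_t\ge\kappa/2$ and $|\mathcal T|<W$, add $t$ to $\mathcal T$ and add $x_tx_t^T$ to $G$.

Problem (1) is strongly convex, so Step 1 takes polynomial time. Let $\mathcal C=\{u:\|u\|_2=1,\ \|u\|_1^2\le72s\}$.

**Proposition 1.** *Assume B.1, B.2 and $m\ge Csx_{\max}^2\log d/\kappa$. Then $|\mathcal T|\le n_*$, and with confidence $1-2e^{-m/128}$ the final matrix $G$ satisfies*
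$$u^TGu\ge\kappa m/12\qquad\text{for all }u\in\mathcal C.\tag{2}$$

The rule does not identify $\mathcal A$. It may fill $\mathcal T$ entirely with non-iid samples, but only if those samples are informative enough.

### 4.2. Parameter Vector Estimation

Let $\mathcal L(\beta)=\sum_{t\in\mathcal T}f(r_t|x_t^T\beta)$. For weights $w$, let $\beta^W(w)$ minimize $\mathcal L(\beta)+\sum_jw_j|\beta_j|$ over $\|\beta\|_1\le b$. We apply 2sWL, whose second-step weights come from the minimax concave penalty (Zhang 2010), to the screened sample.

> **Screened 2sWL Procedure**
>
> **Step 0:** obtain $\mathcal T$ by sample screening.
>
> **Step 1:** compute $\beta^{(1)}=\beta^W(\lambda,\dots,\lambda)$.
>
> **Step 2:** set $w_j=(\lambda-|\beta^{(1)}_j|/a)_+$ and return $\hat\beta=\beta^W(w)$.

**Theorem 1.** *Assume B.1–B.3 and $m\ge Csx_{\max}^2\log d/\kappa$. Let $\lambda=4\sigma x_{\max}\sqrt{2n_*\log(2d/\delta)}$ and $a\ge720/(\sigma_1\kappa m)$. With confidence $1-\delta-2e^{-m/128}$,*
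$$\|\hat\beta-\beta^{true}\|_2\le\frac{C\sigma x_{\max}}{\sigma_1\kappa}\cdot\frac{\sqrt{s\,n_*\log(2d/\delta)}}{m},\qquad n_*\le\min\Big\{n,\ m+\frac{Cx_{\max}^4}{\kappa^2}s^2\log d\Big\}.$$
*The $\ell_1$ error is at most $\sqrt{72s}$ times this bound. The same bounds hold for $\beta^{(1)}$.*

Treat the model constants as fixed. The estimator is then consistent when $m\gg s^{3/2}\log d$, however large $n$ is. When $m\ge s^2\log d$, its error is $O(\sqrt{s\log d/m})$, the rate of the Lasso run on $\mathcal A$ alone. Exhaustive search attains that rate over the whole range of $m$.

**Proposition 2.** *Under the assumptions of Theorem 1, let $\tilde\beta$ minimize $\mathcal L$ over $s$-sparse vectors with $\|\beta\|_1\le b$. With the same confidence,*
$$\|\tilde\beta-\beta^{true}\|_2^2\le\frac{C\sigma^2}{\sigma_1^2\kappa}\cdot\frac{s\log(dx_{\max}^2/\kappa)+\log(1/\delta)}{m}.$$

## 5. Lower Bounds

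### 5.1. A Diluted Gaussian Model

Fix $8m\le N\le n$ and $0<\rho\le1/2$. Set $\epsilon=2m/N$ and $\nu=N/n$. Let $\mathcal V$ be the set of vectors with $s$ entries equal to $s^{-1/2}$ and all others zero. For $v\in\mathcal V$, let $\beta^{true}=\rho v$, and draw $n$ independent samples from the following distribution $\mathbb P_v$.

- With probability $1-\nu$, the sample is *inactive* and $x=0$.
- Otherwise it is *active*. Set $\tau=1$ with probability $\epsilon$, and $\tau=\epsilon$ with the remaining probability. Draw $z\sim N(0,\tau)$ and $\zeta\sim N(0,I-vv^T)$ independently, and set $x=zv+\zeta$.
- In both cases $r=x^T\beta^{true}+\xi$, with independent $\xi\sim N(0,1)$.

The samples with $\tau=1$ have $x\sim N(0,I)$ and form $\mathcal A$. Their expected number is $2m$, so $|\mathcal A|\ge m$ with probability at least $1-e^{-m/4}$. Assumptions B.1–B.3 hold, and the sampling is not even adaptive. The other active samples are nearly orthogonal to $\beta^{true}$.

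### 5.2. Efficient Estimators

A *statistical query* algorithm with sample size $n$ adaptively submits functions $\phi(x,r)\in[0,1]$. For each, it receives the mean $\pi=\mathbb E\phi$ up to an error of $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ (Feldman et al. 2017).

A *test of degree $D$* is a polynomial of degree at most $D$ in all the covariates (see Kunisky et al. 2019). We allow its coefficients to be arbitrary square-integrable functions of the rewards and of the set of active samples.

Let $\mathbb P_0$ be obtained from $\mathbb P_v$ by replacing each active covariate with an independent $N(0,I)$ vector. This distribution does not depend on $v$.

**Theorem 2.** *Let $D\ge4$ be an integer, and let*
$$d\ge2s^2,\qquad 8m\le N\le\min\Big\{n,\frac{s^2}{48D^2}\Big\},\qquad\rho=\min\Big\{\frac12,\ \frac{c\sqrt{sN/D}}{m}\Big\}.$$

*(i) For every randomized statistical query algorithm making $J\ge1$ queries, there are $v\in\mathcal V$ and valid answers for which*
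$$\|\hat\beta-\beta^{true}\|_2>\rho/2\quad\text{with probability at least }1-9J(d/2)^{-(D-3)/2}.$$

*(ii) Let $v$ be uniform on $\mathcal V$. Every test $T$ of degree $D$ on $n$ samples satisfies*
$$|\mathbb E\,T-\mathbb E_0T|\le\frac{Cs}{\sqrt d}\sqrt{\operatorname{Var}_0T}.$$

Part (ii) bears on estimation because an accurate estimator solves the testing problem. If $\|\hat\beta-\rho v\|_2\le\rho/2$, then $x^T\hat\beta/\|\hat\beta\|_2$ has variance at most $5/8$ on a held-out active sample. Under $\mathbb P_0$ its variance is 1.

To compare Theorems 1 and 2, take $\mathcal P=N(0,I)$, $\|\beta^{true}\|_2\le1$ and $d\ge2s^3$, and define
$$\mathcal E=\min\Big\{1,\ \frac{\sqrt{s\min\{n,\,m+s^2\}}}{m}\Big\}.$$
Theorem 1 gives error $O(\mathcal E\log^{5/2}d)$, with the zero estimator used when $\mathcal E=1$ or $m<Cs\log^2d$. Conversely, let $D=\lceil\log d\rceil+3$ and $N=\min\{n,s^2/(48D^2)\}$.

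- If $8m\le N$, Theorem 2 rules out error $c\mathcal E/\log^{3/2}d$ with polynomially many queries.
- If $8m>N$, then $\mathcal E\le CD\min\{1,\sqrt{s/m}\}$. Setting the non-iid covariates to zero, the minimax bound of Raskutti et al. (2011) rules out error $c\min\{1,\sqrt{s/m}\}$ for every estimator.

The bounds thus match, up to powers of $\log d$, for all $m\le n$.

### 5.3. Weighted Lasso on Whole Samples

A *run* is specified by $\lambda>0$ and a function $w:[0,\infty)\to[0,\lambda]$ with $w(0)=\lambda$. It starts at $\beta^{(0)}=0$ and computes the *fits*
$$\beta^{(k)}\in\arg\min_\beta\Big\{\frac12\sum_{t=1}^n(r_t-x_t^T\beta)^2+\sum_jw(|\beta_j^{(k-1)}|)\,|\beta_j|\Big\},$$
with ties broken by Euclidean norm. The first fit is the Lasso. With $w(z)=(\lambda-z/a)_+$, the second is the 2sWL estimator.

**Theorem 3.** *Fix any collection of runs with $J$ fits in total. Suppose that $n\ge8m$, $s\ge\log n$ and $d\ge\max\{C,n^3,(sJ)^{10}\}$. In the model of §5.1, take $N=n$ and*
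$$\rho=\min\Big\{\frac12,\ \frac{c\sqrt{sn\log d}}{m}\Big\}.$$
*With probability at least $0.9$, every fit vanishes on all of $\mathcal S$, and so has $\ell_2$ error at least $\rho$.*

The factor $\sqrt n/m$ therefore belongs to the estimator and not only to its analysis. Further reweighting steps do not remove it, and neither does data-driven selection from a tuning grid. When $s^{3/2}\ll m\ll\sqrt{sn}$, up to logarithms, 2sWL finds no significant covariate while screened 2sWL is consistent.

### 5.4. The Restricted Eigenvalue Condition Alone

In the linear model, the condition of Wang et al. (2018) reads
$$\mathbb E_{\mathcal P}(x^Tu)^2\ge\frac{\kappa_0}{s}\|u_{\mathcal S}\|_1^2\quad\text{whenever }\|u_{\mathcal S^c}\|_1\le3\|u_{\mathcal S}\|_1.\tag{3}$$
If only (3) is assumed, the hard instance can be transferred to much larger $m$.

**Proposition 3.** *Consider a sample from §5.1 with $n=N\le s^2$ and $m=m_0\ge Cs\log^2d$, and let $L\ge s$ be an integer. A randomized procedure, polynomial in $L$ and $d$, converts it into $LN$ samples. Outside an event of probability $o(1)$ as $s\to\infty$, and conditionally on the original covariates and on $\mathcal A$:*

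- *The new samples follow the linear model with $N(0,1)$ noise and parameter $\beta'=\rho v/\sqrt{2L}$, so that $\|\beta'\|_1\le1$.*
- *All their covariates are bounded by $C\sqrt{\log d}$.*
- *At least $Lm_0/2$ of them are iid from a distribution satisfying (3) with an absolute constant $\kappa_0$.*

Let $d$ and $L$ be polynomial in $s$, and let $D$ be polylogarithmic. Take $N=\lfloor s^2/(48D^2)\rfloor$, $m_0\in[\sqrt{sN},N/8]$, and $\rho$ from Theorem 2. The new sample has $n=LN$ and $m=Lm_0/2$, so $n/m$ ranges from 16 to order $\sqrt s/D$. Moreover,
$$\|\beta'\|_1=\frac{c\,s\sqrt{n/(8D)}}{m}.$$
Suppose an estimate has $\ell_1$ error at most $\|\beta'\|_1/16$. Rounding each coordinate to $0$ or $\|\beta'\|_1/s$ leaves at most $s/8$ mistakes, and so recovers $\rho v$ within $\rho/2$.

Hence, if the problem of Theorem 2 is hard for all polynomial-time algorithms, the bound $s\sqrt{n\log d}/m$ of Wang et al. (2018) is optimal in polynomial time under (3). This holds up to logarithms, in this range of $n/m$, even when $m\gg s^2$.

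## 6. Key Steps of the Analysis

Both bounds turn on the same quantity, $s^2$. We outline them here and give complete proofs in the Electronic Companion.

### 6.1. The Two Outcomes of Screening

Each retained sample raises $\Phi$ by at least $\kappa/4$, whatever its origin. For $u\in\mathcal C$, the value $u^TGu$ is at least $\Phi(G)-O(s^2\log d)$. So (2) holds if $W$ samples are retained. If fewer are retained, the rule accepted every sample that passed its test. An iid sample passes with probability at least $3/4$, so most of $\mathcal A$ was retained, and (2) holds again.

### 6.2. Correlations between Alternatives

Let $h_k$ be the orthonormal Hermite polynomials. For an active sample, define
$$c_k(r)=\mathbb E[h_k(z)\,|\,r],\qquad\gamma_k=\mathbb E\,c_k(r)^2,\qquad\Gamma(o)=\sum_{k\ge1}\gamma_ko^k.$$

**Proposition 4.** *The likelihood ratios $\ell_v=d\mathbb P_v/d\mathbb P_0$ satisfy $\mathbb E_0[\ell_v\ell_{v'}]=1+\nu\,\Gamma(v^Tv')$. Moreover,*
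$$\gamma_1\le C\epsilon^2\rho^2,\qquad\gamma_k\le3\ \text{ for all }k,\qquad\Gamma(1)\le2\sqrt N.$$

Guessing one significant covariate gives overlap $1/s$. The linear term of $N\Gamma(1/s)$ is $O(m^2\rho^2/(sN))$, and the remaining terms are $O(N/s^2)$. Both are small when $N\ll s^2$ and $\rho\ll\sqrt{sN}/m$. Taking $N$ close to $s^2$ and $\rho$ constant gives the threshold $m\approx s^{3/2}$.

## 7. Conclusion

We determined the cost of diluting iid samples with valid but uncontrolled ones. The weighted Lasso pays for all $n$ samples, and exhaustive search pays for none of the additional ones. An efficient estimator needs to pay for only about $s^2$ of them. Statistical query algorithms and low-degree tests cannot avoid that cost.

Our results concern estimation and do not give a new regret bound. The powers of $\log d$ in Theorems 1 and 2 differ, and we do not have a reduction from a standard hard problem such as planted clique. It also remains open whether an efficient estimator can have error free of $n$ under (3) alone, and whether $s^{3/2}$ samples suffice when the non-iid covariates may depend on future iid covariates.

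---

# Electronic Companion

Lemmas EC.1 and EC.2 are proved in the appendix at the end.

### Proof of Proposition 1

The bound $|\mathcal T|\le n_*$ holds by construction. Every retained sample has $\bar x_t=x_t$, since the zero vector fails the test.

*Case 1: $|\mathcal T|=W$.* For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al. 1994). Suppose $x$ is retained when the current matrix is $G$, and let $Q=Q(G)$. For any $Q'\in\mathcal Q$, strong convexity and Hölder's inequality give
$$\langle Q',G+xx^T\rangle+\frac\eta2\|Q'\|_p^2\ \ge\ \Phi(G)+x^TQx-\|xx^T\|_q\|Q'-Q\|_p+\frac{\eta(p-1)}2\|Q'-Q\|_p^2.$$
We have $\|xx^T\|_q\le d^{2/q}x_{\max}^2=e\,x_{\max}^2$ and $1/(p-1)\le2\log d$. The test and the accuracy of $Q_t$ give $x^TQx\ge3\kappa/8$. Minimizing the quadratic in $\|Q'-Q\|_p$ yields
$$\Phi(G+xx^T)\ge\Phi(G)+\frac{3\kappa}8-\frac{e^2x_{\max}^4\log d}{\eta}\ge\Phi(G)+\frac\kappa4.$$
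Since $\Phi(0)\ge0$, the final matrix has $\Phi(G)\ge\kappa W/4$. For $u\in\mathcal C$, the matrix $uu^T$ lies in $\mathcal Q$, and $\|uu^T\|_p\le\|u\|_1^2\le72s$. Therefore
$$u^TGu\ge\frac{\kappa W}4-\frac\eta2(72s)^2\ge\frac{\kappa m}4.$$

*Case 2: $|\mathcal T|<W$.* In this case every sample that passes the test is retained. Consider the first $m$ samples in $\mathcal A$, appending fictitious iid rounds if there are fewer. By B.1 their covariates are iid from $\mathcal P$.

At such a round, write $Q_t=\sum_i\alpha_iu_iu_i^T$ with unit vectors $u_i$, weights $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. This matrix is determined by the past. If the test fails, then
$$\sum_i\alpha_i\mathbb 1\{(\bar x_t^Tu_i)^2<\kappa\}>1/2.$$
By B.2 and Markov's inequality, this has conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least $5m/8$ of the $m$ samples pass, except with probability $e^{-m/32}$.

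On the event of Lemma EC.1, each $u\in\mathcal C$ has $(\bar x_t^Tu)^2<\kappa/4$ for at most $m/4$ of these samples. Hence, if $|\mathcal A|\ge m$,
$$u^TGu\ge\frac{3m}8\cdot\frac\kappa4\ge\frac{\kappa m}{12}.\qquad\blacksquare$$

### Proof of Theorem 1

Whether $t\in\mathcal T$ is decided before $r_t$ is drawn, and $\sum_{t\in\mathcal T}x_{tj}^2\le n_*x_{\max}^2$ for each $j$. By B.3, the martingale Chernoff bound and a union bound give
$$\|\nabla\mathcal L(\beta^{true})\|_\infty\le\lambda/4$$
with probability at least $1-\delta$. We work on this event and on (2).

Consider weights in $[0,\lambda]$ such that $w_j\ge\lambda/2$ outside a set $\mathcal S'\supseteq\mathcal S$ with $|\mathcal S'|\le2s$. Let $u=\beta^W(w)-\beta^{true}$. Optimality of $\beta^W(w)$ and the curvature bound in B.3 give
$$\frac{\sigma_1}2u^TGu\le\frac\lambda4\|u\|_1+\lambda\|u_{\mathcal S'}\|_1-\frac\lambda2\|u_{\mathcal S'^c}\|_1=\frac{5\lambda}4\|u_{\mathcal S'}\|_1-\frac\lambda4\|u_{\mathcal S'^c}\|_1.$$
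The left side is nonnegative, so $\|u\|_1\le6\|u_{\mathcal S'}\|_1\le\sqrt{72s}\,\|u\|_2$. Then (2) gives $\sigma_1\kappa m\|u\|_2^2/24\le(5\lambda/4)\sqrt{2s}\,\|u\|_2$. Hence
$$\|u\|_2\le\frac{30\sqrt{2s}\,\lambda}{\sigma_1\kappa m},\qquad\|u\|_1\le\frac{360s\lambda}{\sigma_1\kappa m}.\tag{EC.1}$$

This applies to Step 1 with $\mathcal S'=\mathcal S$. In Step 2, $w_j<\lambda/2$ requires $|\beta_j^{(1)}|>a\lambda/2$. By (EC.1), this occurs for at most $720s/(a\sigma_1\kappa m)\le s$ indices outside $\mathcal S$. Adding them to $\mathcal S'$ shows that (EC.1) also holds for Step 2. $\blacksquare$

### Proof of Proposition 2

Let $\mu=\kappa m/12$. For a fixed set $I$ of $2s$ coordinates, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta'$,
$$\nabla_I\mathcal L(\beta^{true})^T(\mu\,\mathrm{Id}+G_{II})^{-1}\nabla_I\mathcal L(\beta^{true})\le\sigma^2\big[\log\det(\mathrm{Id}+G_{II}/\mu)+2\log(1/\delta')\big].$$
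The log-determinant is at most $2s\log(1+n_*x_{\max}^2/\mu)$. Take $\delta'=\delta d^{-2s}$ and a union bound over $I$. Since B.2 implies $\kappa\le x_{\max}^2$, the right side is at most
$$B=C\sigma^2\big[s\log(dx_{\max}^2/\kappa)+\log(1/\delta)\big].$$
The vector $u=\tilde\beta-\beta^{true}$ is $2s$-sparse, so (2) gives $\mu\|u\|_2^2\le u^TGu$. By optimality and the Cauchy–Schwarz inequality,
$$\frac{\sigma_1}2u^TGu\le|\nabla\mathcal L(\beta^{true})^Tu|\le\sqrt{2B\,u^TGu}.$$
Hence $\mu\|u\|_2^2\le u^TGu\le8B/\sigma_1^2$. $\blacksquare$

### Proof of Proposition 4

Let $\varphi$ be the standard normal density, and let $\psi(\cdot|r)$ be the density of $z$ given $r$ on an active sample. On inactive samples $\ell_v=1$. On active samples,
$$\ell_v(x,r)=\frac{\psi(v^Tx|r)}{\varphi(v^Tx)}=1+\sum_{k\ge1}c_k(r)h_k(v^Tx).\tag{EC.2}$$
The series converges in $L^2$ by the bound on $\Gamma(1)$ below. For $x\sim N(0,I)$ we have $\mathbb E[h_k(v^Tx)h_l(v'^Tx)]=\mathbb 1\{k=l\}(v^Tv')^k$, which gives the stated identity.

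Given $\tau$, the reward has the density $g_\tau$ of $N(0,1+\tau\rho^2)$. Given $\tau$ and $r$,
$$z\sim N(\mu_\tau,\omega_\tau),\qquad\mu_\tau=\frac{\tau\rho r}{1+\tau\rho^2},\qquad\omega_\tau=\frac{\tau}{1+\tau\rho^2}.\tag{EC.3}$$
Here $4\epsilon/5\le\omega_\tau\le1$. Given $\tau$, the variable $\mu_\tau$ is centered Gaussian with variance at most $1/5$.

*The first coefficient.* Since $\epsilon\le1/4$, the marginal density $\bar g$ of $r$ is at least $3g_\epsilon/4$. By (EC.3),
$$|c_1(r)|\le\epsilon\rho|r|\,\big(g_1(r)/\bar g(r)+1\big).$$
Since $\rho\le1/2$, we have $g_1(r)^2/g_\epsilon(r)\le Ce^{-0.3r^2}$. Squaring the display and integrating against $\bar g$ gives $\gamma_1\le C\epsilon^2\rho^2$.

*All coefficients.* Let $z,z'$ be independent draws from (EC.3) with the same $(\tau,r)$. Jensen's inequality gives $\gamma_k\le\mathbb E[h_k(z)h_k(z')]$. Cramér's inequality states that $|h_k(z)|\le1.09e^{z^2/4}$ (Abramowitz and Stegun 1964, 22.14.17). Given $\tau$, the pair $(z,z')$ is centered Gaussian, and its covariance has eigenvalues at most $6/5$. Thus
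$$\gamma_k\le1.09^2\,\mathbb Ee^{(z^2+z'^2)/4}\le1.09^2(1-3/5)^{-1}<3.$$

*The sum.* Parseval's identity, Jensen's inequality and a Gaussian integral give
$$1+\Gamma(1)=\mathbb E\int\frac{\psi(z|r)^2}{\varphi(z)}\,dz\le\mathbb E\,\frac{\exp\big(\mu_\tau^2/(2-\omega_\tau)\big)}{\sqrt{\omega_\tau(2-\omega_\tau)}}\le\Big(\frac{4\epsilon}5\cdot\frac35\Big)^{-1/2}\le2\sqrt N.\qquad\blacksquare$$

### Proof of Theorem 2

The assumptions imply $D/s\le1/2$. By Proposition 4, for small enough $c$,
$$N\,\Gamma(D/s)\le\frac{Cm^2\rho^2D}{sN}+\frac{6ND^2}{s^2}\le\frac14.\tag{EC.4}$$

*Part (i).* We use the designs of Nisan and Wigderson (1994) and the correlation argument of Feldman et al. (2017). Choose a prime $P\in[d/(2s),d/s]$, so that $P\ge\sqrt{d/2}\ge s$. Identify $\{1,\dots,s\}\times\mathbb F_P$ with a subset of the coordinates.

The graphs of the polynomials of degree less than $D$ are sets of size $s$, and any two share fewer than $D$ points. They define $\mathcal V'\subset\mathcal V$ with $|\mathcal V'|\ge(d/2)^{D/2}$ and $0\le v^Tv'<D/s$ for distinct $v,v'\in\mathcal V'$.

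Fix a query $\phi$ with means $\pi_0$ under $\mathbb P_0$ and $\pi_v$ under $\mathbb P_v$. Let $\mathcal B$ be the set of $v\in\mathcal V'$ for which $\pi_0$ is not a valid answer. If $\pi_0\in\{0,1\}$, then $\mathcal B$ is empty by absolute continuity. Otherwise, for $v\in\mathcal B$, the gap $\Delta_v=|\pi_v-\pi_0|$ exceeds both $1/n$ and $\sqrt{\pi_v(1-\pi_v)/n}$. Hence
$$\pi_0(1-\pi_0)\le\pi_v(1-\pi_v)+\Delta_v\le2n\Delta_v^2.$$
On the other hand, $\operatorname{Var}_0\phi\le\pi_0(1-\pi_0)$. With suitable signs, the Cauchy–Schwarz inequality, Proposition 4 and (EC.4) give
$$\sum_{v\in\mathcal B}\Delta_v=\mathbb E_0\Big[(\phi-\pi_0)\sum_{v\in\mathcal B}\pm(\ell_v-1)\Big]\le\sqrt{\pi_0(1-\pi_0)}\,\sqrt{\nu\Big(2\sqrt N\,|\mathcal B|+\frac{|\mathcal B|^2}{4N}\Big)}.$$
Combining the two displays and using $n\nu=N$ gives $|\mathcal B|\le8N^{3/2}\le8(d/2)^{3/2}$.

Let the oracle answer $\pi_0$ whenever this is valid, and $\pi_v$ otherwise. Fix the random seed of the algorithm. For all but $8J(d/2)^{3/2}$ vectors in $\mathcal V'$, the algorithm receives the answers it would receive under $\mathbb P_0$, and so returns the same output. The points $\rho v$, $v\in\mathcal V'$, are more than $\rho$ apart. This output is therefore within $\rho/2$ of at most one of them. Averaging over the seed and over $v\in\mathcal V'$ proves (i).

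*Part (ii).* Let $\Lambda$ be the likelihood ratio of the $n$ samples, averaged over $v$. Let $\Lambda_D$ be its orthogonal projection, under $\mathbb P_0$, onto the tests of degree $D$. Then
$$|\mathbb E\,T-\mathbb E_0T|^2\le(\mathbb E_0\Lambda_D^2-1)\operatorname{Var}_0T.$$
Let $F(o)=(1+\nu\Gamma(o))^n$, and let $F_D$ be its Taylor polynomial of degree $D$. Multiply (EC.2) over the samples and keep the terms of total Hermite degree at most $D$. This gives $\mathbb E_0\Lambda_D^2=\mathbb E\,F_D(v^Tv')$, where $v,v'$ are independent and uniform on $\mathcal V$.

Write $v^Tv'=j/s$, where $j$ is the size of the intersection of the supports. The coefficients of $F$ are nonnegative, $F_D(0)=1$, and $F(D/s)\le e^{1/4}$ by (EC.4). For $j\ge1$,
$$F_D(j/s)\le\max\{1,j/D\}^D\,F(D/s)\le2e^j.$$
The intersection has size $j$ with probability at most $\binom sj(s/d)^j\le(s^2/d)^j/j!$. Therefore
$$\mathbb E_0\Lambda_D^2-1\le2\big(\exp(es^2/d)-1\big)\le Cs^2/d.\qquad\blacksquare$$

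### Proof of Theorem 3

Let $X$ be the design matrix, $Z=X_{\mathcal S^c}$, and $r$ the reward vector. The entries of $Z$ are iid standard normal and independent of $(X_{\mathcal S},r)$. Perform all runs with the columns $Z$ only. This gives $J$ residual vectors, each a function of $(Z,r)$. By the optimality conditions, each residual $e$ satisfies $\|Z^Te\|_\infty\le\lambda$, where $\lambda$ is the level of its run.

It suffices to show that every nonzero residual satisfies
$$\|X_{\mathcal S}^Te\|_\infty<\|Z^Te\|_\infty.\tag{EC.5}$$
Indeed, every residual then has $\|X_{\mathcal S}^Te\|_\infty<\lambda$. Suppose that the full and restricted runs agree up to step $k-1$. At step $k$ the weights on $\mathcal S$ equal $\lambda$, so the restricted fit, extended by zeros, satisfies the full optimality conditions. All minimizers have the same residual, and the strict inequality forces all of them to vanish on $\mathcal S$. The runs thus agree at step $k$.

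To prove (EC.5), we first bound two functions of $r$.

- Each $r_t$ is sub-Gaussian with variance proxy $5/4$. Since $s\ge\log n$, we have $\max_tr_t^2\le16s$ except with probability $2n^{-5}$.
- By Proposition 4, $\mathbb E\sum_tc_1(r_t)^2/s\le Cm^2\rho^2/(sn)\le Cc^2\log d$. For small $c$, Markov's inequality gives $\sum_tc_1(r_t)^2/s\le(\log d)/64$ except with probability $0.01$.

Condition on $(Z,r)$ satisfying both bounds, and fix $j\in\mathcal S$. The entries $X_{tj}=z_t/\sqrt s+\zeta_{tj}$ are independent with means $c_1(r_t)/\sqrt s$. By (EC.3), each is a mixture of two Gaussians whose variances are at most 1 and whose means differ by at most $\rho|r_t|/\sqrt s$. By Hoeffding's lemma, the centered entry is sub-Gaussian with variance proxy $1+\rho^2r_t^2/(4s)\le2$.

For $u=e/\|e\|_2$, the conditional mean of $X_j^Tu$ is therefore at most $\frac18\sqrt{\log d}$ in absolute value. Its deviation exceeds $\frac34\sqrt{\log d}$ with probability at most $2d^{-9/64}$. A union bound over the $sJ\le d^{1/10}$ pairs $(j,e)$ gives $\|X_{\mathcal S}^Tu\|_\infty\le\frac78\sqrt{\log d}$ for all residuals, except with probability $o(1)$.

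Lemma EC.2 gives $\|Z^Tu\|_\infty\ge\sqrt{\log d}-1$, except with probability $o(1)$. For large $d$, this proves (EC.5) with probability at least $0.9$. $\blacksquare$

### Proof of Proposition 3

We use Gaussian cloning, as in Brennan et al. (2018). For each original sample $i$, draw iid standard normal variables $\xi_{i1},\dots,\xi_{i,2L}$ with average $\bar\xi_i$, and set
$$r_{il}=r_i/\sqrt{2L}+\xi_{il}-\bar\xi_i.$$
Given $x_i$, this vector is Gaussian with all means equal to $x_i^T\beta'$. Its covariance is $\frac1{2L}\mathbf 1\mathbf 1^T+(I-\frac1{2L}\mathbf 1\mathbf 1^T)=I$.

Draw $LN$ indices independently and uniformly from $\{1,\dots,N\}$. When $i$ is drawn for the $l$-th time, output $(x_i,r_{il})$. Except with probability $Ne^{-L/3}=o(1)$, no index is drawn more than $2L$ times. The output then coincides with an iid sample from the stated linear model. A Gaussian tail bound over the $Nd\le d^3$ entries gives the bound on the covariates.

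With probability $1-o(1)$, the original set $\mathcal A$ has at least $m_0$ elements. Let $\mathcal P'$ be uniform on the first $m_0$ of their covariates. Lemma EC.1, applied to $N(0,I)$, gives $\mathbb E_{\mathcal P'}(x^Tu)^2\ge3/3200$ for all $u\in\mathcal C$, with probability $1-o(1)$. Vectors in the cone of (3) satisfy $\|u\|_1^2\le16s\|u\|_2^2$, and $\|u_{\mathcal S}\|_1^2\le s\|u\|_2^2$. So $\mathcal P'$ satisfies (3).

The number of new samples drawn from these $m_0$ indices is binomial with mean $Lm_0$. It is at least $Lm_0/2$ except with probability $e^{-Lm_0/8}$. $\blacksquare$

## Appendix: Supplemental Lemmas and Proofs

The first lemma is an instance of the small-ball method (Mendelson 2015).

**Lemma EC.1.** *Let $x_1,\dots,x_m$ be iid from a distribution satisfying B.2, with $m\ge Csx_{\max}^2\log d/\kappa$. With probability at least $1-e^{-m/128}$, every $u\in\mathcal C$ has $(\bar x_i^Tu)^2<\kappa/4$ for at most $m/4$ indices $i$.*

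*Proof.* Let $\chi(z)$ equal 1 for $|z|\le\sqrt\kappa/2$, equal 0 for $|z|\ge\sqrt\kappa$, and be linear in $|z|$ in between. It is $2/\sqrt\kappa$-Lipschitz, and $\mathbb E\chi(\bar x^Tu)\le1/8$ by B.2. Define
$$H=\sup_{u\in\mathcal C}\frac1m\sum_{i=1}^m\big[\chi(\bar x_i^Tu)-\mathbb E\chi(\bar x^Tu)\big].$$
Symmetrization with random signs $\varsigma_i$ and the contraction inequality give
$$\mathbb EH\le\frac{4\sqrt{72s}}{m\sqrt\kappa}\,\mathbb E\Big\|\sum_i\varsigma_i\bar x_i\Big\|_\infty\le48x_{\max}\sqrt{\frac{s\log(2d)}{\kappa m}}\le\frac1{16}.$$
Changing one sample changes $H$ by at most $1/m$. By McDiarmid's inequality, $H\le1/8$ except with probability $e^{-m/128}$. In that case $\sum_i\chi(\bar x_i^Tu)\le m/4$ for every $u\in\mathcal C$. $\blacksquare$

The second lemma is a simple form of a bound of Gluskin (1989) on Gaussian polytopes.

**Lemma EC.2.** *Let $Z$ have $n\le d^{1/3}$ rows, between $d/2$ and $d$ columns, and iid standard normal entries. With probability tending to 1 as $d\to\infty$, every unit vector $u$ satisfies $\|Z^Tu\|_\infty\ge\sqrt{\log d}-1$.*

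*Proof.* For large $d$, a standard normal variable exceeds $\sqrt{\log d}$ in absolute value with probability at least $d^{-0.6}$. A fixed unit vector therefore has $\|Z^Tu\|_\infty\le\sqrt{\log d}$ with probability at most $\exp(-d^{0.4}/2)$.

The sphere has a $(1/d)$-net with at most $(3d)^n$ points, and $n\log(3d)=o(d^{0.4})$. So $\|Z^Tu\|_\infty>\sqrt{\log d}$ on the whole net with probability tending to 1. By Markov's inequality and a union bound, all columns have norm at most $d$, except with probability $n/d$. Passing from the net to the sphere then loses at most 1. $\blacksquare$
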